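# DYNAMIC RANGE AND THE NUMBER OF SEPARABLE COMPONENTS IN SECOND-ORDER MULTIDIMENSIONAL ICA

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In this paper, we ask how many piecewise-stationary components of a common dimension $d$ can be separated from $Q\ge3$ covariance matrices, if the Fisher information of every pair must be positive-definite with a prescribed margin. For fixed $d$, $Q$ and margin, the answer depends on the dynamic range $\kappa$ of the source variances. For $d=1$, and for $(d,Q)=(2,3)$, the largest number of components grows as $(\log\kappa)^{Q-1}$ and $(\log\kappa)^5$, respectively. In every other case it grows polynomially in $\kappa$. When $Q\ge\min(d^2-1,35)$, matching bounds show that it equals $\kappa^{(Q\lfloor d^2/4\rfloor-d^2+1)/2}$ up to logarithmic factors. We also obtain the exact exponent of the margin.

***Index Terms***— Joint block diagonalization, multidimensional ICA, Fisher information, dynamic range, packing

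## 1. INTRODUCTION

In this paper, we study how far the identifiability theorem of Lahat, Cardoso and Messer [1] can be made quantitative. That theorem attaches a matrix $\mathcal R_{ij}$ to each pair of irreducible components, and shows that it is positive-definite unless their covariance sequences are congruent. Three domains of stationarity thus suffice to identify any number of generic components, of any dimensions. The estimation error, however, is governed by $\mathcal R_{ij}^{-1}$. We therefore ask how many components can coexist before some $\mathcal R_{ij}$ must be nearly singular.

Uniqueness of joint block diagonalization (JBD) has also been characterized in [2, 3]. The perturbation bounds of [4, 5] depend on separation moduli of the given matrices, whereas our question concerns the best separation that any choice of matrices can have. For scalar sources, the pairwise information appears in [6], and Bi et al. [7] have recently related sample complexity to the geometry of the variance profiles. The closest matrix result that we know is due to Pisier [8], who packs separated tuples of unitary matrices and determines the logarithm of their number up to a constant factor. His setting is compact, so dynamic range plays no part in it.

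We show that a large dynamic range helps multidimensional components far more than scalar ones. An ill-conditioned covariance matrix specifies a subspace to high precision, and the relative position of $Q$ such subspaces can distinguish a component from polynomially many others. This mechanism fails in just one multidimensional case, $(d,Q)=(2,3)$, because all triples of distinct lines in a plane are equivalent.

Sec. 2 defines the margin and the dynamic range. Sec. 3 states the theorem and gives the main construction, and Sec. 4 discusses the consequences. The converse bounds and the two logarithmic cases are proved in the appendices.

## 2. PROBLEM FORMULATION

We use the model of [1] with equal block sizes. The observations are $x(t)=As(t)$, $1\le t\le T$, where $A$ is invertible and $s(t)$ consists of $n$ independent, zero-mean, real components of dimension $d$. The samples are independent, and are divided into $Q\ge3$ domains in fixed positive proportions. The average over domains with these proportions is denoted $\langle\cdot\rangle$.

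In domain $q$, component $i$ has a positive-definite covariance $R_i^{(q)}$. We identify the component with the sequence $R_i=(R_i^{(q)})_{q=1}^Q$. It is *JBD-irreducible* if no common congruence splits these matrices into smaller blocks. Transposition is denoted $\dagger$, and $\|\cdot\|$ is the Frobenius norm of a matrix or a tuple of matrices.

The matrix analysed in [1] is

$$\mathcal R_{ij}=\begin{bmatrix}\langle R_j\otimes R_i^{-1}\rangle&I\\ I&\langle R_j^{-1}\otimes R_i\rangle\end{bmatrix}.$$

For Gaussian data, it is the Fisher information per sample for the leakage between components $i$ and $j$. Its quadratic form at $[\operatorname{vec}M;-\operatorname{vec}N]$ is

$$F(M,N)=\big\langle\|R_i^{-1/2}MR_j^{1/2}-R_i^{1/2}NR_j^{-1/2}\|^2\big\rangle. \tag{1}$$

Each component is defined only up to a normalization $R_i\mapsto G_iR_iG_i^\dagger$. We therefore measure positivity by the *margin*

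$$\mu_{ij}\triangleq\inf_{\operatorname{tr}M^\dagger N>0}\frac{F(M,N)}{2\operatorname{tr}M^\dagger N}. \tag{2}$$

The substitution $M\mapsto G_iMG_j^{-1}$, $N\mapsto G_i^{-\dagger}NG_j^\dagger$ shows that (2) does not depend on the normalization. It is positive exactly when $\mathcal R_{ij}$ is positive-definite, and $\lambda_{\min}(\mathcal R_{ij})\le\mu_{ij}$ in every normalization. For $d=1$, $(1+\mu_{ij})^2=\langle R_j/R_i\rangle\langle R_i/R_j\rangle$.

The *dynamic range* of a component is

$$\max_{q,q'}\ \max_{v\ne0}\ \frac{v^\dagger R^{(q)}v}{v^\dagger R^{(q')}v}.$$

It is the largest factor by which the variance of a linear combination of its entries changes over time. It does not depend on the normalization either.

Let $n^*(\kappa,\mu)$ be the largest number of JBD-irreducible components with dynamic range at most $\kappa$ and all pairwise margins at least $\mu$.

Throughout, constants may depend on $d$, $Q$ and the domain proportions, but not on $\kappa$ or $\mu$. We write $a\lesssim b$ for $a\le Cb$, and $a\lessapprox b$ for $a\le C(\log\kappa)^Cb$.

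## 3. THE NUMBER OF SEPARABLE COMPONENTS

We first relate the margin to a distance. On sequences of positive-definite matrices, let

$$\operatorname{dist}(R,R')^2=\sum_q\big\|\log\big((R^{(q)})^{-1/2}R'^{(q)}(R^{(q)})^{-1/2}\big)\big\|^2,\qquad \varrho(R,R')=\inf_G\operatorname{dist}(R,GR'G^\dagger).$$

Thus $\varrho$ is a distance on congruence classes. The space of these classes has dimension

$$D\triangleq Qd(d+1)/2-d^2 .$$

Take $M=G$ and $N=G^{-\dagger}$ in (2), so that $\operatorname{tr}M^\dagger N=d$. The $q$th term of (1) is then $\|K-K^{-\dagger}\|^2$, with $K=R_i^{-1/2}GR_j^{1/2}$. It equals $\sum_a(2\cosh\ell_a-2)$, where $e^{\ell_a}$ are the eigenvalues of $KK^\dagger$. Hence $\mu_{ij}\le\cosh\varrho(R_i,R_j)-1$. For $\mu\le1$, this gives

$$\mu_{ij}\ge\mu\quad\Longrightarrow\quad\varrho(R_i,R_j)\ge\sqrt\mu. \tag{3}$$

All upper bounds below are obtained from (3), as bounds on the size of $\sqrt\mu$-separated sets.

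**Theorem 1.** *Fix $d\ge1$ and $Q\ge3$. The following hold for all sufficiently large $\kappa$, uniformly in $0<\mu\le1$.*

1. *If $d=1$ or $(d,Q)=(2,3)$, then*
$$\mu^{-D/2}(\log\kappa)^D\lesssim n^*(\kappa,\mu)\lesssim\mu^{-D/2}(\log\kappa)^D .$$

2. *In every other case,*
$$\mu^{-D/2}\kappa^{(Q-2)d^2/72}\lesssim n^*(\kappa,\mu)\lessapprox\mu^{-D/2}\kappa^{Qd^2/8}.$$

3. *If, in case 2, $Q\ge\min(d^2-1,35)$, then*
$$\mu^{-D/2}\kappa^{\alpha}\lesssim n^*(\kappa,\mu)\lessapprox\mu^{-D/2}\kappa^{\alpha},\qquad \alpha=\frac{Q\lfloor d^2/4\rfloor-d^2+1}{2}.$$

The upper bounds in parts 2 and 3 are proved in Appendix B, and part 1 in Appendix C. The rest of this section proves the lower bounds in parts 2 and 3.

A *flag with $s$ steps* is a chain $0=V_0\subset\dots\subset V_s=\mathbb R^d$. If its step sizes are $d_a=\dim V_a/V_{a-1}$, it has $\phi=\sum_{a<b}d_ad_b$ parameters. A family of flags is *transitive* if only scalar matrices preserve all of its subspaces.

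**Lemma 1.** *Suppose that $\mathbb R^d$ has a transitive family of $Q$ flags, with at most $s\ge2$ steps each and with $\phi_1,\dots,\phi_Q$ parameters. Put $\Delta=\sum_q\phi_q-d^2+1$. Then, for large $\kappa$ and $0<\mu\le1$,*

$$n^*(\kappa,\mu)\gtrsim\mu^{-D/2}\kappa^{\Delta/(2s-2)}.$$

*Proof.* Let $O_q$ be an orthogonal matrix whose first $a$ column blocks span the $a$th subspace of flag $q$. Let $\pi_q$ extract the strictly lower block-triangular part of a matrix, for these block sizes. By transitivity, the kernel of

$$\Lambda(M)=\big(\pi_q(O_q^\dagger MO_q)\big)_q$$

consists of the scalar matrices. Among tuples of strictly lower block-triangular matrices, the orthogonal complement $\mathcal Z$ of the range of $\Lambda$ therefore has dimension $\Delta$. For $z\in\mathcal Z$ with $\|z\|\le r_0$, put $O_q(z)=O_q\exp(z_q-z_q^\dagger)$.

Fix two such points $z,z'$. Write $M=\bar mI+M^\circ$ with $M^\circ$ traceless, and set

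$$M^q=O_q(z)^\dagger MO_q(z'),\qquad \nu(M)=\|M^\circ\|+|\bar m|\,\|z-z'\|.$$

Use the same notation for $N=\bar nI+N^\circ$. Expanding the exponentials gives

$$(\pi_qM^q)_q=\Lambda(M^\circ)+\bar m(z'-z)+O(r_0\nu(M)).$$

The first two terms are orthogonal, and $\Lambda$ is injective on traceless matrices. For a small constant $r_0$, it follows that

$$\|M^q-\bar mI\|\lesssim\nu(M)\lesssim\sum_{q'}\|\pi_{q'}M^{q'}\|. \tag{4}$$

Transposing and exchanging $z$ with $z'$ gives the same bound in terms of the strictly upper blocks.

For small $\eta>0$, define a component by

$$R^{(q)}=O_q(z)\operatorname{bdiag}(S_{q1},\eta^2S_{q2},\eta^4S_{q3},\dots)\,O_q(z)^\dagger. \tag{5}$$

Here the $S_{qa}$ are symmetric, $\|S_{qa}-I\|\le\frac12$, and their traces sum to $Qd$. The tuple $S$ has $D-\Delta$ free parameters. The dynamic range is at most $3\eta^{-(2s-2)}$, which we set equal to $\kappa$.

Consider two components with parameters $(z,S)$ and $(z',S')$, and let $f=F(M,N)^{1/2}$. In the bases $O_q(z)$ and $O_q(z')$, block $(a,b)$ of the matrix in (1) is

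$$\eta^{b-a}S_{qa}^{-1/2}M^q_{ab}S_{qb}'^{\,1/2}-\eta^{a-b}S_{qa}^{1/2}N^q_{ab}S_{qb}'^{\,-1/2},$$

and its norm is $O(f)$. Consequently,

$$\|M^q_{ab}\|\lesssim\eta f+\eta^2\nu(N)\quad(a>b),\qquad \|N^q_{ab}\|\lesssim\eta f+\eta^2\nu(M)\quad(a<b).$$

Substituting in (4) and absorbing the $\eta^2$ terms yields

$$\nu(M)+\nu(N)\lesssim\eta f. \tag{6}$$

The diagonal blocks now give $\|\bar mS'-\bar nS\|\lesssim f$. Taking the total trace gives $|\bar m-\bar n|\lesssim f$, and hence $(|\bar m|+|\bar n|)\|S-S'\|\lesssim f$. Since $z-z'$ and $S-S'$ are bounded, this and (6) imply

$$\mu_{ij}\ge\lambda_{\min}(\mathcal R_{ij})\gtrsim\eta^{-2}\|z-z'\|^2+\|S-S'\|^2.$$

The points $(z/\eta,S)$ fill a $D$-dimensional region of volume $\gtrsim\eta^{-\Delta}$. A maximal $C\sqrt\mu$-separated subset has $\gtrsim\eta^{-\Delta}\mu^{-D/2}$ points, and for a large constant $C$ all its margins are at least $\mu$.

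Finally, if (5) were reducible, some idempotent $\Pi\ne0,I$ would satisfy $\Pi R^{(q)}=R^{(q)}\Pi^\dagger$ for all $q$. For two copies of this component, $F(\Pi,\Pi^\dagger)=0$. By (6), $\Pi$ would be scalar, a contradiction. ∎

It remains to supply transitive families. The first is classical; see [9, 10].

*Two-step flags.* For $d=2p$, take $\mathbb R^p\oplus0$, $0\oplus\mathbb R^p$, and the graphs of $I$, $J$ and $J^\dagger$, where $J$ is the nilpotent shift. A matrix preserving them has the form $B\oplus B$, with $B$ commuting with $J$ and $J^\dagger$, so it is scalar. For $d=2$ the first three subspaces suffice.

For $d=2p+1$, take $\mathbb R^p\oplus0$, $0\oplus\mathbb R^{p+1}$, and the graphs of $[I;0]$ and $[0;I]$. A matrix preserving them has the form $B_0\oplus B$, with $B[I;0]=[B_0;0]$ and $B[0;I]=[0;B_0]$. Thus $B$ is Toeplitz, and its first and last rows vanish off the diagonal. The matrix is again scalar.

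Add arbitrary subspaces of dimension $\lfloor d/2\rfloor$ to reach $Q$ in total. Each has $\phi=\lfloor d^2/4\rfloor$, so Lemma 1 with $s=2$ gives the lower bound in part 3. This also covers part 2 for $d=2$.

*Complete flags.* Two opposite coordinate flags, and a third flag beginning with the line through $(1,\dots,1)$, are transitive. For $d=3$ and $d=4$, these triples have $\Delta=1$ and $\Delta=3$.

*Three flags with at most five steps.* For $d\ge5$, write $d=4p+1+r$ with $p\ge1$ and $0\le r\le3$. Let $U_1,\dots,U_4\subset\mathbb R^{2p+1}$ be the four subspaces above, and let $U_5$ be any subspace of dimension $r$. Identify $\mathbb R^d$ with the external sum $U_1\oplus\dots\oplus U_5$.

The first two flags list these summands in opposite orders. The third has step sizes $p,p,r,p,p+1$ and passes through the kernel of the summation map onto $\mathbb R^{2p+1}$, which has dimension $2p+r$. A matrix preserving all three flags preserves each summand and descends to $\mathbb R^{2p+1}$. There it is scalar, so it is the same scalar on every summand. For this triple,

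$$\Delta=2p^2+p+4pr+r-r^2,\qquad 9\Delta-d^2\ge2+35r-10r^2>0 .$$

For every $d\ge3$ we thus have a transitive triple with $s\le5$ and $\Delta\ge d^2/9$. Its flags have a common $\phi\ge d^2/3$. Adding $Q-3$ flags of the same type gives $\Delta\ge(Q-2)d^2/9$, and Lemma 1 proves the lower bound in part 2.

## 4. DISCUSSION

For a fixed margin, the results above give the least dynamic range needed for $n$ components:

| $d$ | $Q$ | least dynamic range |
|---|---|---|
| $1$ | $\ge3$ | $\exp\Theta(n^{1/(Q-1)})$ |
| $2$ | $3$ | $\exp\Theta(n^{1/5})$ |
| $2$ | $\ge4$ | $n^{2/(Q-3)+o(1)}$ |
| $3$ | $3$ | $O(n^4)$ |
| $3$ | $\ge8$ | $n^{1/(Q-4)+o(1)}$ |

The condition $Q>2$ of [1] treats all these cases alike. With a fixed margin and polynomial dynamic range, three domains suffice for $d\ge3$, four are needed for $d=2$, and no fixed number suffices for $d=1$.

The upper bounds limit every estimator. If $n$ exceeds one of them, two components can be normalized so that $\operatorname{dist}(R_i,R_j)<\sqrt\mu$. As in the counterexample of [1], replace the column blocks $A_i,A_j$ by $(A_i\pm A_j)/\sqrt2$, keeping the sources. This transformation fixes $\operatorname{bdiag}(R_i,R_i)$, so it moves each observed covariance by less than $2\sqrt\mu$. For Gaussian data, the Kullback–Leibler divergence between the two models is then at most $3\mu T$. They cannot be told apart when $T\ll1/\mu$, although separating one leaves two components of the other equally mixed.

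Some restriction on $Q$ is necessary in part 3. For $d=3$, Lemma 1 with complete flags gives the exponent $(3Q-8)/4$, which exceeds $\alpha=Q-4$ whenever $Q<8$. The threshold $d^2-1$ is therefore best possible for $d=3$.

For $d\ge3$ and $Q<\min(d^2-1,35)$, we have determined the exponent of $\kappa$ only within a universal factor. We do not claim that 35 is optimal. Also, unlike those of [8], our multiplicative constants are not controlled as $d$ grows.

## A. GEOMETRIC AND GAUSSIAN PROPERTIES

**Volume.** The distance $\operatorname{dist}$ is Riemannian and homogeneous. Write a positive-definite matrix as a fixed multiple of $O\operatorname{diag}(r_1^2,\dots,r_d^2)O^\dagger$, with $r_1\ge\dots\ge r_d$. The invariant volume element is proportional to

$$\prod_{a<b}\sinh\log(r_a/r_b)\ \prod_a d\log r_a\ dO, \tag{7}$$

where $dO$ is Haar measure [11, Ch. I].

**Local packing.** The quotient of a complete Riemannian manifold of curvature at least $-K$ by a proper isometric action is an Alexandrov space of curvature at least $-K$. If it has dimension $D$, the Bishop–Gromov inequality implies that a $\theta$-separated subset of a unit ball has at most $C(K,D)\theta^{-D}$ points, for $\theta\le1$ [12, Ch. 10].

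This applies to $\varrho$, since congruence is a proper isometric action on a symmetric space. Generic sequences have stabilizer $\{\pm I\}$, so the quotient has dimension $D$.

**Gaussian determinants.** For $\delta>0$ and independent standard Gaussian vectors $y,g$, put

$$\Phi(L)\triangleq\mathbb E\,e^{\mathrm i\,y^\dagger Lg/\delta}=\det(I+\delta^{-2}L^\dagger L)^{-1/2}.$$

The determinant is the sum of the squares of all minors of $L/\delta$. Hence, if $L$ has a submatrix $\begin{bmatrix}L_1&*\\0&L_2\end{bmatrix}$ in some orthonormal bases, then

$$\Phi(L)\le\Phi(L_1)\Phi(L_2). \tag{8}$$

Let $B$ be a $k\times k$ standard Gaussian matrix, with $k\le d$. For $1\le j\le d$ and $0<t\lesssim\sqrt\kappa$,

$$\mathbb E\det(I+t^2B^\dagger B)^{-j/2}\lessapprox t^{-\sum_{i=1}^k\min(2i-1,\,j)}. \tag{9}$$

This is trivial for $t\le1$. For $t>1$, the increasing singular values of $B$ have density proportional to $\prod_{a<b}(s_b^2-s_a^2)\prod_ie^{-s_i^2/2}$, which is at most $\prod_is_i^{2i-2}e^{-s_i^2/2}$. Integrating the $i$th factor against $(1+t^2s_i^2)^{-j/2}$ gives $O(t^{-\min(2i-1,j)}(1+\log t))$.

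## B. UPPER BOUNDS IN PARTS 2 AND 3

Take a $1$-separated set, for $\varrho$, of $n_1$ sequences with dynamic range at most $\kappa$. By (3) and local packing, any bound on $n_1$ gives a bound on $n^*$ after multiplication by $C\mu^{-D/2}$.

**Reduction to an integral.** We use a continuous form of orbit counting by fixed points, in the spirit of Kac's count of quiver representations [13].

Normalize each sequence by $\sum_qR^{(q)}=I$, so that $(Q\kappa)^{-1}I\preceq R^{(q)}\preceq I$. Let $\Gamma=\{G:\|G-I\|_{\rm op}\le\frac12\}$. Let $\Omega_R$ be the set of sequences $Y$ such that $\operatorname{dist}(Y,GRG^\dagger)<\frac12$ for some $G\in\Gamma$. These $n_1$ sets are disjoint and lie in $\mathcal B^Q$, where

$$\mathcal B=\{Y:4\varepsilon^2I\preceq Y\preceq4I\},\qquad\varepsilon^2=(32Q\kappa)^{-1}.$$

All balls of radius $\frac12$ have the same volume, so Fubini's theorem gives

$$1\lesssim\int_{\Omega_R}\operatorname{Leb}\{G\in\Gamma:\operatorname{dist}(Y,GRG^\dagger)<\tfrac12\}\,dY.$$

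Fix $G_0$ in the inner set. For any other member $G$, the matrix $X=GG_0^{-1}$ satisfies $\|X\|_{\rm op}\le3$ and $\operatorname{dist}(XYX^\dagger,Y)<1$. The Jacobian of $G\mapsto X$ is bounded above and below. Summing over $R$ and exchanging the integrals, we obtain

$$n_1\lesssim\int_{\|X\|_{\rm op}\le3}\mathcal V(X)^Q\,dX,\qquad \mathcal V(X)=\operatorname{vol}\{Y\in\mathcal B:XYX^\dagger\preceq eY\}. \tag{10}$$

Write $Y=4O\operatorname{diag}(r_a^2)O^\dagger$, with $1\ge r_1\ge\dots\ge r_d\ge\varepsilon$, and put $v=\lfloor d^2/4\rfloor$. The density in (7) is at most

$$\prod_{a\le d/2}(r_a/r_{d+1-a})^{d+1-2a}\le\varepsilon^{-v}. \tag{11}$$

Thus $\mathcal V(X)\lessapprox\varepsilon^{-v}$, which proves the upper bound in part 2.

For part 3, let $k=\max(1,\lfloor(d+1)/4\rfloor)$. Let $U$ and $W$ consist of the first and last $k$ columns of $O$. If $r_{d+1-k}/r_k\in(\delta/2,\delta]$, the constraint in (10) implies $\|W^\dagger XU\|_{\rm op}\le2\delta$. Moreover, the ratios in (11) with $a\ge k$ are then at most $2/\delta$. Their exponents sum to $h=\lfloor(d-2k+2)^2/4\rfloor$. Therefore

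$$\mathcal V(X)\lessapprox\varepsilon^{-v}\sum_\delta(\varepsilon/\delta)^hP_\delta(X),\qquad P_\delta(X)=\Pr_O\{\|W^\dagger XU\|_{\rm op}\le2\delta\}, \tag{12}$$

where $\delta$ runs over the powers of two in $[\varepsilon,1]$.

**Lemma 2.** *Under the assumptions of part 3, for $\varepsilon\le\delta\le1$,*

$$\int_{\|X\|_{\rm op}\le3}P_\delta(X)^Q\,dX\lessapprox\delta^{d^2-1}.$$

We have $Qh\ge d^2-1$. Indeed, $Q\ge d^2-1$ if $k=1$, while $Q\ge35$ and $h\ge d^2/16$ if $k\ge2$. Combining (10), (12) and Lemma 2 gives

$$n_1\lessapprox\varepsilon^{-Qv}\max_\delta(\varepsilon/\delta)^{Qh}\delta^{d^2-1}\le\varepsilon^{-Qv+d^2-1}\lesssim\kappa^\alpha,$$

as required. It remains to prove the lemma.

**Proof of Lemma 2 for $d=2$.** Here $Q\ge4$. Up to sign, $W^\dagger XU=\xi_0+\xi_1\cos\theta+\xi_2\sin\theta$, where $\theta$ is uniform and $\xi_0,\xi_1,\xi_2$ are linear coordinates on the traceless part of $X$. Put $\rho=(\xi_1^2+\xi_2^2)^{1/2}$.

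If $\rho\le\delta$, then $P_\delta$ vanishes unless $|\xi_0|\le3\delta$, so this region contributes $O(\delta^3)$. If $\rho>\delta$, the arcsine density gives

$$P_\delta(X)\lesssim\delta\,\big[\rho\,\big(\big|\rho-|\xi_0|\big|+\delta\big)\big]^{-1/2}.$$

Hence $\int P_\delta^4\,d\xi_0\lesssim\delta^3/\rho^2$. Integration against $\rho\,d\rho$ gives $O(\delta^3\log(2/\delta))$. ∎

**Proof of Lemma 2 for $d\ge3$.** Now $4k-1\le d\le4k+2$. Let $s_i(\cdot)$ denote singular values in decreasing order.

*Step 1: a subspace that $X$ moves.* Choose a real $c$ minimizing $s_{2k-1}(X-cI)$, and put $\sigma_a=s_{2a-1}(X-cI)$ for $a\le k$. Since $4k-3\le d$, Weyl's inequality gives, for every real $c'$,

$$|c-c'|\le s_{2a-1}(X-c'I)+s_{2k-1}(X-cI)\le2s_{2a-1}(X-c'I).$$

It follows that $|c|\le6$ and

$$\sigma_a\le3\min_{c'}s_{2a-1}(X-c'I). \tag{13}$$

We claim that there are unit vectors $e_1,\dots,e_k$ such that

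$$\|e_1\wedge Xe_1\wedge\dots\wedge e_a\wedge Xe_a\|\gtrsim\sigma_1\cdots\sigma_a\qquad(a\le k). \tag{14}$$

Given $e_1,\dots,e_{a-1}$, let $P$ project onto the orthogonal complement of these vectors and their images under $X$. Its rank is at least two. As functions of a matrix $L$, both

$$\max_{\|e\|=1}\|Pe\wedge PLe\|\qquad\text{and}\qquad\min_{c'}\|P(L-c'I)\|_{\rm op}$$

are seminorms. Suppose the first vanishes. Then every vector in the range of $P$ is an eigenvector of $PL$, so $PLP=c'P$. For $u\in\ker P$, the vector $PLu$ is parallel to every vector in that range, so it is zero. Thus the second seminorm vanishes too.

The second seminorm is therefore at most a constant times the first. By orthogonal invariance, the constant depends only on $d$. Since $I-P$ has rank at most $2a-2$, (13) shows that the second seminorm at $L=X$ is at least $\sigma_a/3$. Choosing $e_a$ to maximize $\|Pe\wedge PXe\|$ proves (14).

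*Step 2: a bound on $P_\delta$.* Put $b=\sum_{i\le k}\min(2i-1,k)=\lceil3k^2/4\rceil$. We show that

$$P_\delta(X)\lessapprox\prod_{a\le k}\min(1,\delta/\sigma_a)^{b/k}. \tag{15}$$

The argument is a Gaussian analogue of the restriction property of analytic rank [14].

Let $G,Y$ be independent $d\times k$ standard Gaussian matrices. Polar decomposition gives $G=US_1$ and $Y=UC_0+WS_2$. Here $(U,W)$ is distributed as in (12), $C_0$ is standard Gaussian, and $(U,W),S_1,S_2,C_0$ are independent. The event $\|S_1\|,\|S_2\|\le1$, $\|C_0\|\le\delta$ has probability $\gtrsim\delta^{k^2}$. If also $\|W^\dagger XU\|_{\rm op}\le2\delta$, then $Y^\dagger G$ and $Y^\dagger XG$ are $O(\delta)$. Thus

$$\delta^{k^2}P_\delta(X)\lesssim\mathbb E\,e^{-(\|Y^\dagger G\|^2+\|Y^\dagger XG\|^2)/(2\delta^2)}=\mathbb E\,\Phi(B_0\otimes I+B_1\otimes X), \tag{16}$$

where $B_0,B_1$ are independent $k\times k$ standard Gaussian matrices.

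Let $a$ be the number of $\sigma_i$ exceeding $\delta$. If $a=0$, (15) is trivial. Otherwise, put

$$E=\operatorname{span}(e_1,\dots,e_a),\qquad E'=(E+XE)\cap E^\perp,\qquad H=(E+XE)^\perp.$$

Let $Z:E\to E'$ and $X_H:H\to H$ be the compressions of $X$. By (14), the singular values $\zeta_1,\dots,\zeta_a$ of $Z$ have product $\gtrsim\sigma_1\cdots\sigma_a$. Apply (8), with rows restricted to $E'\oplus H$ and columns to $E\oplus H$:

$$\Phi(B_0\otimes I+B_1\otimes X)\le\Phi(B_1\otimes Z)\,\Phi(B_0\otimes I_H+B_1\otimes X_H).$$

Average the last factor over $B_0$, using the Fourier form of $\Phi$. The term in $B_0$ averages to a positive function, and the term in $B_1$ has modulus one. This average is therefore at most $\mathbb E\,\Phi(B_0\otimes I_H)$. Since $\dim H\ge2k-1$, (9) shows that it is $\lessapprox\delta^{k^2}$.

For the first factor, Hölder's inequality and (9) give

$$\mathbb E\,\Phi(B_1\otimes Z)\le\prod_{i\le a}\Big(\mathbb E\det(I+\delta^{-2}\zeta_i^2B_1^\dagger B_1)^{-k/2}\Big)^{1/k}\lessapprox\prod_{i\le a}(\delta/\zeta_i)^{b/k}.$$

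Substitution in (16) proves (15).

*Step 3: integration.* Round each $\sigma_a$ up to the least number $\tau_a$ of the form $2^j\delta$, $j\ge0$. There are $\lessapprox1$ possible tuples $\tau_1\ge\dots\ge\tau_k$.

For a given tuple, the singular value decomposition writes $X$, up to an error $O(\tau_k)$, as $cI$ plus $2k-2$ terms of rank at most one. For each $a<k$, two of these terms have norm at most $\tau_a$. To accuracy $\tau_k$, there are $O(1/\tau_k)$ choices for $c$, and $O((\tau_a/\tau_k)^{2d})$ for each such term. These matrices $X$ therefore lie in a set of measure

$$\lesssim\tau_k^{d^2-1}\prod_{a<k}(\tau_a/\tau_k)^{4d}.$$

By (15), their contribution to the integral is

$$\lessapprox\tau_k^{d^2-1}(\delta/\tau_k)^{Qb}\prod_{a<k}(\tau_a/\tau_k)^{4d-Qb/k}. \tag{17}$$

If $k=1$, the product is empty and $Qb=Q\ge d^2-1$. If $k\ge2$, then

$$Qb\ge\tfrac{105}{4}k^2\ge(4k+1)(4k+3)\ge\max(d^2-1,\,4dk).$$

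In both cases the expression in (17) is at most $\delta^{d^2-1}$. ∎

## C. THE LOGARITHMIC CASES

**Upper bounds.** For $d=1$, a congruence class is described by the $D=Q-1$ numbers $\log(R^{(q)}/R^{(1)})$.

For $(d,Q)=(2,3)$, we have $D=5$. Diagonalize the first two matrices simultaneously, and rescale so that the third has unit diagonal:

$$R^{(1)}=\operatorname{diag}(e^{y_1},e^{y_2}),\quad R^{(2)}=\operatorname{diag}(e^{y_3},e^{y_4}),\quad R^{(3)}=\begin{bmatrix}1&\tanh y_5\\ \tanh y_5&1\end{bmatrix}.$$

The dynamic range gives $|y_1|,\dots,|y_4|\le\log\kappa$. It also gives $R^{(3)}\succeq\kappa^{-2}I$, so $|y_5|\lesssim\log\kappa$. Each of the three matrices has fixed eigenvectors, and log-eigenvalues that are Lipschitz in $y$.

In both cases, the classes lie in a Lipschitz image of a $D$-dimensional cube of side $O(\log\kappa)$. The upper bound follows from (3).

**Lower bounds.** For $(d,Q)=(2,3)$, let $O_1,O_2,O_3$ be rotations whose first columns span distinct lines. Put $\eta=\kappa^{-2/5}$ and

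$$R^{(q)}=O_q\operatorname{diag}(e^{2y_{q1}},\eta^2e^{2y_{q2}})O_q^\dagger,\qquad 0\le y_{qa}\le\tfrac14\log(1/\eta),\qquad y_{11}=0.$$

The dynamic range is at most $\kappa$. For two parameter values $y,y'$, use the notation of Lemma 1 with $z=z'=0$. The off-diagonal entries in (1) give

$$|M^q_{21}|\lesssim\eta^{3/4}f+\eta^{3/2}\|N^\circ\|,\qquad|N^q_{12}|\lesssim\eta^{3/4}f+\eta^{3/2}\|M^\circ\|.$$

By (4), $\|M^\circ\|+\|N^\circ\|\lesssim\eta^{3/4}f$. Irreducibility follows as in Lemma 1. The diagonal entries then give

$$|e^u\bar m-e^{-u}\bar n|\lesssim f\quad\text{for every coordinate }u\text{ of }y'-y. \tag{18}$$

If $\bar m\bar n>0$, write $\bar m/\bar n=e^{2w}$. The square of the left side of (18) is $4\bar m\bar n\sinh^2(u+w)\ge4\bar m\bar n(u+w)^2$. One coordinate $u$ is zero, so

$$\bar m\bar n\|y-y'\|^2\lesssim f^2.$$

This also holds trivially when $\bar m\bar n\le0$. Now $\operatorname{tr}M^\dagger N=2\bar m\bar n+O(\eta^{3/2}f^2)$, and $\eta^{3/2}\|y-y'\|^2\lesssim1$. Hence $\mu_{ij}\gtrsim\|y-y'\|^2$.

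For $d=1$, take $R^{(q)}=e^{2y_q}$ with $y_1=0$ and $0\le y_q\le\frac12\log\kappa$. Then (18) is immediate, and the same bound on $\mu_{ij}$ follows.

In both cases, a grid of spacing $C\sqrt\mu$ in the $D$ free coordinates gives $\gtrsim\mu^{-D/2}(\log\kappa)^D$ components. ∎

## D. REFERENCES

[1] D. Lahat, J.-F. Cardoso, and H. Messer, "Identifiability of second-order multidimensional ICA," in *Proc. EUSIPCO*, 2012.

[2] H. W. Gutch, T. Maehara, and F. J. Theis, "Second order subspace analysis and simple decompositions," in *Latent Variable Analysis and Signal Separation*, vol. 6365 of *LNCS*, pp. 370–377, 2010.

[3] Y. Cai and C. Liu, "An algebraic approach to nonorthogonal general joint block diagonalization," *SIAM J. Matrix Anal. Appl.*, vol. 38, no. 1, pp. 50–71, 2017.

[4] Y. Cai and R.-C. Li, "Perturbation analysis for matrix joint block diagonalization," arXiv:1703.00591.

[5] Y. Cai and P. Li, "Identification of matrix joint block diagonalization," arXiv:2011.01111.

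[6] D.-T. Pham and J.-F. Cardoso, "Blind separation of instantaneous mixtures of nonstationary sources," *IEEE Trans. Signal Process.*, vol. 49, no. 9, pp. 1837–1848, 2001.

[7] Y. Bi, Y. Guo, J. Cai, X. Li, Z. Li, and V. D. Calhoun, "From quadratic to linear sample complexity in multi-environment independent component analysis," arXiv:2611.06228.

[8] G. Pisier, "Quantum expanders and geometry of operator spaces," arXiv:1209.2059.

[9] P. R. Halmos, "Ten problems in Hilbert space," *Bull. Amer. Math. Soc.*, vol. 76, pp. 887–933, 1970.

[10] I. M. Gelfand and V. A. Ponomarev, "Problems of linear algebra and classification of quadruples of subspaces in a finite-dimensional vector space," *Colloq. Math. Soc. János Bolyai*, vol. 5, pp. 163–237, 1972.

[11] S. Helgason, *Groups and Geometric Analysis*, Academic Press, 1984.

[12] D. Burago, Y. Burago, and S. Ivanov, *A Course in Metric Geometry*, Amer. Math. Soc., 2001.

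[13] V. G. Kac, "Root systems, representations of quivers and invariant theory," in *Invariant Theory*, vol. 996 of *Lecture Notes in Math.*, pp. 74–108, Springer, 1983.

[14] S. Lovett, "The analytic rank of tensors and its applications," *Discrete Analysis*, 2019:7.
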